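# HOW MUCH DELAY DOES WEAK MERGING REQUIRE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outcomes from a finite set are disclosed to an agent, the $n$-th no later than date $n+d(n)$, where $d$ is nondecreasing. We determine, for three classes of processes, when disclosure can be arranged so that one prior weakly merges to the whole class. For processes whose conditional probabilities are bounded away from zero, the necessary and sufficient condition is $d(n)/\log n\to\infty$. For ergodic processes of positive entropy it is that $d$ grow at least linearly. For all stationary processes it is that $d$ grow at least exponentially.

## 1. Introduction and Conventions

A belief weakly merges to the truth when its forecasts of the information about to arrive become correct. Kalai and Lehrer (1994) introduced this relaxation of the merging of Blackwell and Dubins (1962) and found that it depends on the information sequence. It holds in every information sequence only under absolute continuity. One of their examples of an information sequence has an observer who learns a player's actions $d$ periods late. They do not examine what such a delay does to weak merging.

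Later work fixes the information sequence and asks which sets of measures a single prior can handle. Noguchi (2015) characterizes these sets, and the large natural classes are not among them. A diagonal argument in the manner of Oakes (1985) excludes the processes whose conditional probabilities are bounded away from zero. The theorem of Bailey (1976) and Ryabko (1988) excludes the ergodic processes; see Györfi, Morvai and Yakowitz (1998). The remedies known to us weaken the requirement. Forecasts may fail on a set of dates of density zero (Lehrer and Smorodinsky, 1996; Al-Najjar and Shmaya, 2014), or be issued only at stopping times (Morvai, 2003; Morvai and Weiss, 2005).

Here we keep the requirement and choose the information sequence. Suppose that the outcome of date $n$ may be withheld, wholly or in part, until date $n+d(n)$. How large must $d$ be for one prior, in one information sequence, to merge weakly to every process in a class? For finitely many outcomes and nondecreasing $d$, the answers are as follows.

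| Class of processes | Necessary and sufficient condition |
|---|---|
| Conditional probabilities bounded away from zero | $d(n)/\log n\to\infty$ |
| Ergodic, with positive entropy | $\liminf d(n)/n>0$ |
| All stationary, or all ergodic | $\liminf \frac1n\log(1+d(n))>0$ |

Section 2 sets up the problem. Section 3 treats the first class, which contains the play of any finite game repeated by players whose trembles are bounded below. Sections 4 and 5 treat the other two.

The necessity statements allow arbitrary recoding and partial disclosure of the data. They extend the Bailey–Ryabko theorem from zero delay to every subexponential delay. When the delay is sublinear, the counterexample can be a stationary coding of an i.i.d. process, with entropy arbitrarily close to the maximum.

The sufficiency statements locate the point at which impossibility ends. They use only truthful reports of initial segments of the data, sent on dates that the data determine. The forecasts that merge concern the agent's next message, not the next outcome, and they merge because even someone who knows the true law cannot anticipate the date of a report. The difficulty is to achieve this with one deterministic rule for an entire class. For the class of all stationary processes, Section 5 shows that such surprises are unavoidable, however long the delay.

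Throughout, $A$ is a set of $a\ge2$ outcomes, $a<\infty$, and $\Omega=A^{\mathbb N}$. We write $x_i^j=(x_i,\dots,x_j)$. The partition according to $x_1^n$ is $P_n$, the shift is $T$, and the uniform i.i.d. measure is $\lambda$. Ergodic measures are understood to be stationary, and logarithms are to base 2. The true measure is $\mu$. A *prior* is a probability measure $\nu$ that is positive on every cylinder. Since each of our classes contains $\lambda$, this positivity is already required by Kalai and Lehrer's Definition 1.

We use Lévy's form of the Borel–Cantelli lemma: up to a null set, adapted events occur infinitely often exactly when their successive conditional probabilities have an infinite sum. We also use the Shannon–McMillan–Breiman (SMB) theorem: if $\mu$ is ergodic with entropy $h$, then $-\frac1n\log\mu(P_n(x))\to h$ almost surely.

## 2. Delayed Information Sequences

Let $d:\mathbb N\to\{0,1,2,\dots\}$ be nondecreasing.

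**Definition 1:** A refining sequence of partitions $Q=(Q_t)_{t\ge0}$ is an information sequence *with delay $d$* if $P_t$ refines $Q_t$ for every $t$, and $Q_{n+d(n)}$ refines $P_n$ for every $n$.

The delayed observer of Kalai and Lehrer is an instance with constant $d$. We write $Q_t(x)$ for the cell containing $x$, and regard each cell as carrying its date. The *successors* of a cell of $Q_t$ are the cells of $Q_{t+1}$ inside it. Put
$$\Delta_t(x)=\max_B\,\big|\mu(B\mid Q_t(x))-\nu(B\mid Q_t(x))\big|,$$
where $B$ ranges over unions of cells of $Q_{t+1}$.

**Definition 2:** The prior $\nu$ *weakly merges* to $\mu$ in $Q$ if $\Delta_t\to0$ $\mu$-a.s. A class of measures is *learnable with delay $d$* if there are an information sequence $Q$ with delay $d$ and a prior that weakly merges in $Q$ to every member of the class.

Replacing one step by any fixed number of steps gives the same notion (Kalai and Lehrer, Remark 4).

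**Definition 3:** A *reporting scheme* sends, at each date $t$, either nothing or a *report*, which is an initial segment of $x_1^t$. The message depends only on $x_1^t$. The messages up to date $t$ generate $Q_t$, and
$$r_t(x)=\mu(\text{a report arrives at date }t+1\mid Q_t(x)).$$

The first two lemmas will be used for sufficiency and the third for necessity.

**Lemma 1:** For every reporting scheme with delay $d$ there is a prior that weakly merges to every $\mu$ for which $r_t\to0$ $\mu$-a.s.

**Proof:** Take any prior $\rho$ and put $\varepsilon_t=1/(t+2)$. If a cell $C\in Q_t$ has a successor $C_0$ on which no report arrives, define, for its successors $C'$,
$$\nu(C'\mid C)=(1-\varepsilon_t)\mathbf 1\{C'=C_0\}+\varepsilon_t\,\rho(C'\mid C).$$
Otherwise put $\nu(C'\mid C)=\rho(C'\mid C)$. This assigns consistent positive probabilities to all cylinders, so it defines a prior. Whenever $r_t<1$, the cell $C_0$ exists and $\Delta_t\le\max(r_t,\varepsilon_t)$. //

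A *guess* is a rule that, whenever a report arrives, names a date for the next report as a function of the agent's current cell.

**Lemma 2:** If every guess is $\mu$-a.s. right only finitely often, then $r_t\to0$ $\mu$-a.s.

**Proof:** For $C\in Q_s$ and $t\ge s$, let $C_t$ be the set of points of $C$ with no report in $(s,t]$. It is empty or a cell of $Q_t$. Fix $\varepsilon>0$. After a report at date $s$ with cell $C$, guess $t+1$, where $t\ge s$ is the first date with $\mu(C_t)>0$ and $r_t>\varepsilon$ on $C_t$. If there is no such date, guess arbitrarily.

Let $E_t$ be the event that $t$ is the first date, from the latest report onward, at which $r_t>\varepsilon$. On $E_t$, a report at date $t+1$ makes the guess right. Lévy's lemma gives $\sum_t r_t\mathbf 1_{E_t}<\infty$ a.s., so only finitely many $E_t$ occur. Hence, on almost every path with infinitely many reports, $r_t\le\varepsilon$ eventually.

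Every other path lies in one of the countably many sets $\bigcap_t C_t$. On such a set of positive measure, $r_t=1-\mu(C_{t+1})/\mu(C_t)\to0$. //

Given $Q$ and $\nu$, a date $\tau$ and $0<\varepsilon<1/2$, define
$$U(\tau,\varepsilon)=\{\mu:\ \mu(\Delta_t>\tfrac12-\varepsilon\text{ for some }t\ge\tau)>1-\varepsilon\}.$$

**Lemma 3:** Let $\mathcal X$ be a complete metric space of measures on which cylinder probabilities are continuous. If every $U(\tau,\varepsilon)\cap\mathcal X$ is dense in $\mathcal X$, then for a residual set of $\mu\in\mathcal X$,
$$\limsup_t\Delta_t\ge\tfrac12\qquad\mu\text{-a.s.}\tag{1}$$

**Proof:** Membership in $U(\tau,\varepsilon)$ is witnessed by finitely many cells of positive measure and finitely many strict inequalities. So the set is open in $\mathcal X$. Every measure in $\bigcap_{j\ge3}U(j,1/j)$ satisfies (1). //

## 3. Merging with Logarithmic Delay

We begin with a class in which no stationarity is assumed.

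**Definition 4:** A measure $\mu$ is *uniformly mixed* if, for some $\theta>0$ that may depend on $\mu$, every outcome has conditional probability at least $\theta$ after every history.

For $a=2$ these are the sources of Santha and Vazirani (1986). Biasing an event by a bounded change of density, as we do below, is the device by which Reingold, Vadhan and Wigderson (2004) show that no deterministic rule extracts a nearly fair bit from all such sources.

**Theorem 1:** The uniformly mixed measures are learnable with delay $d$ if and only if $d(n)/\log n\to\infty$.

**Proof:** *Sufficiency.* Put $\alpha(s)=d(s)/\log s$, $b=\lceil\sqrt{\log\alpha(s)}\,\rceil$ and $J=\lfloor d(s)/b\rfloor$. Report all outcomes at once until a date beyond which $b\ge1$ and $J\ge2$. Thereafter every report contains the entire history.

Fix an outcome $0\in A$. After a report at date $s$, send the next one at the first date $s+jb$, $1\le j<J$, at which the latest $b$ outcomes are all $0$. If there is none, send a *forced* report at date $s+Jb$. This scheme has delay $d$.

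Let $\mu$ be uniformly mixed with constant $\theta$. The silence before date $s+jb$ depends only on $x_1^{s+(j-1)b}$. Therefore $r_t\le(1-\theta)^b$, except at the date preceding a forced report. The probability that a report at $s$ is followed by a forced one is at most $\exp(-\theta^b(J-1))$. Since $\theta^b/b=\alpha(s)^{-o(1)}$, this is at most $s^{-2}$ for large $s$. So there are a.s. finitely many forced reports. As $b\to\infty$, we have $r_t\to0$, and Lemma 1 applies.

*Necessity.* Suppose $d(n)\le K\log n$ for infinitely many $n$, where $K\ge1$. Fix $Q$ and $\nu$. Define $\varepsilon$ by $(1-\varepsilon)^{4K}=1/2$, so that $\varepsilon<1/3$ and $(1-\varepsilon)^2>1/2$. Call a cell *balanced* if none of its successors has $\lambda$-conditional probability above $1-\varepsilon$.

Take a sequence of large such $n$, each at least twice its predecessor. For each one put $D=\lfloor K\log n\rfloor$ and choose $\lfloor n/(7D)\rfloor$ disjoint intervals $I=(s,s+3D]$ inside $(n/2,n]$. Let $E_I$ be the event that $Q_t(x)$ is balanced for some $t\in[s+D,s+3D)$. We claim that
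$$\lambda(E_I\mid P_s)\ge(1-\varepsilon)^{2D}\ge n^{-1/2}.\tag{2}$$

Start from any $C\in Q_{s+D}$ and follow successors of conditional probability above $1-\varepsilon$. If no balanced cell appears before date $s+3D$, we reach $C'\in Q_{s+3D}$ with $\lambda(C'\mid C)>(1-\varepsilon)^{2D}>2^{-D}$. But $C$ is a union of cells of $P_{s+D}$, while $C'$ lies in one cell of $P_{s+2D}$. Thus $\lambda(C'\mid C)\le a^{-D}$, a contradiction. Since $Q_{s+D}$ refines $P_s$, (2) follows.

Each balanced cell $C$ contains a union $B$ of successors with $\beta=\lambda(B\mid C)\in[\varepsilon,1-\varepsilon]$. Indeed, take one successor of probability at least $\varepsilon$ if there is one, and otherwise add successors until $\varepsilon$ is reached. When $C$ is the first balanced cell met during $[s+D,s+3D)$, put
$$g_I=1\pm\tfrac12(\mathbf 1_B-\beta)\quad\text{on }C.$$
Choose the sign so that $\beta\pm\frac12\beta(1-\beta)$ differs from $\nu(B\mid C)$ by at least $\varepsilon/4$. Outside $E_I$ put $g_I=1$. Then $g_I$ depends only on $x_1^{s+3D}$, takes values in $[\frac12,\frac32]$, and satisfies $E_\lambda(g_I\mid P_s)=1$.

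Define $\mu$ as follows. Given $x_1^s$, the outcomes in $I$ have density $g_I$ with respect to the uniform law. Outcomes outside the intervals are uniform and independent of the past. Each one-step conditional probability is at least $1/(3a)$, so $\mu$ is uniformly mixed.

Since $g_I=1$ off $E_I$, (2) holds for $\mu$ as well. By Lévy's lemma, infinitely many $E_I$ occur $\mu$-a.s. On each first balanced cell, $\mu(B\mid C)=\beta\pm\frac12\beta(1-\beta)$. Hence $\limsup\Delta_t\ge\varepsilon/4$ $\mu$-a.s. //

## 4. Merging with Linear Delay

An ergodic process of positive entropy can be deterministic over long stretches, so it needs more delay.

**Theorem 2:** The ergodic measures of positive entropy are learnable with delay $d$ if and only if $\liminf d(n)/n>0$.

For sufficiency we release the data in blocks, each on a date computed from the block by a function $\varphi$. If such a date could often be guessed, then by stationarity it could be guessed for many shifts of the block, and this would lower the entropy. The total drop in entropy over all scales is finite, which makes the probabilities of right guesses summable.

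The next lemma supplies $\varphi$. It is chosen at random, like the extractors of Chor and Goldreich (1988).

Let $m=q\ell$, and regard $y\in A^m$ as $q$ blocks of length $\ell$. Given a probability $\pi$ on $A^\ell$, call a word $v\in A^\ell$ *light* if $\pi(v)\le a^{-8\ell/(q-1)}$, and *heavy* otherwise. Call $y$ light if all its blocks are light. For $u\in A^\ell$ and $1\le j\le\ell$, put $W_j=(uy)_{j+1}^{j+m}$.

**Lemma 4:** For every $m$ there is $\varphi_m:A^m\to\{1,\dots,m\}$ with the following property. Whenever $m=q\ell$ with $16\le q\le\ell$, for all $\pi$, all $u\in A^\ell$ and all $c\in\{1,\dots,m\}^\ell$,
$$\sum_{y\text{ light}}\pi^{\otimes q}(y)\,2^{N(y)}\le2^{q+2},\qquad\text{where }N(y)=\#\{j:\varphi_m(W_j)=c_j\}.\tag{3}$$

**Proof:** Choose the values of $\varphi_m$ independently and uniformly. Let $\pi'$ vanish on heavy words, and on light words let it be $\pi$ rounded up to a multiple of $a^{-\ell}$. Put $\omega=(\pi')^{\otimes q}$. It suffices to bound $S=\sum_y\omega(y)2^{N(y)}$.

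The total mass of $\pi'$ is at most 2, and its values are at most $2a^{-8\ell/(q-1)}$. So $\omega$ has total mass at most $2^q$. Since $W_j$ determines the first $q-1$ blocks of $y$,
$$\omega\{y:W_j=v\}\le2^qa^{-8\ell}\qquad\text{for all }j\text{ and }v\in A^m.\tag{4}$$

If $W_1,\dots,W_\ell$ are distinct, then $E\,2^{N(y)}=(1+1/m)^\ell\le2$. If $W_i=W_j$ with $i<j$, then $W_j$ is the periodic continuation of $u_{i+1}^j$. By (4), such $y$ contribute at most $2^\ell\ell^2\,2^qa^{-8\ell}\le2^q$ in all. Therefore $ES\le3\cdot2^q$.

Changing $\varphi_m(v)$ alters $S$ by at most $b_v=2^\ell\,\omega\{y:v\in\{W_1,\dots,W_\ell\}\}$. We have $\sum_vb_v\le\ell2^{\ell+q}$ and, by (4), $\max_vb_v\le\ell2^{\ell+q}a^{-8\ell}$. Hence $\sum_vb_v^2\le4^qa^{-4\ell}$. The inequality of McDiarmid (1989), $\Pr(S\ge ES+z)\le\exp(-2z^2/\sum_v b_v^2)$, gives
$$\Pr(S>2^{q+2})\le\exp(-2a^{4\ell}).$$

As $m\le\ell^2$, the number of triples $(\pi',u,c)$ is at most $(a^\ell+1)^{a^\ell}(am)^\ell\le\exp(a^{4\ell})$. So the probability of any failure is at most $\sum_{\ell\ge16}\exp(-a^{4\ell})<1$. //

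**Proof of sufficiency in Theorem 2:** Choose $\delta\in(0,\frac12]$ and $n_1\ge1/\delta$ such that $d(n)\ge2\delta n$ for $n\ge n_1$. Let $m_k$ be the largest power of 2 not exceeding $\delta n_k$, and put $n_{k+1}=n_k+m_k$. Report the first $n_1$ outcomes at once. Report $x_1^{n_{k+1}}$ at date
$$n_{k+1}+\varphi_{m_k}\big(x_{n_k+1}^{n_{k+1}}\big).$$
These dates increase with $k$, and the $k$-th is at most $n_k+d(n_k)$. So the scheme has delay $d$.

When $x_1^{n_k}$ is reported, the agent's cell is exactly $P_{n_k}(x)$. A guess therefore gives functions $f_k:A^{n_k}\to\{1,\dots,m_k\}$, and it can be right only on
$$R_k=\{\varphi_{m_k}(x_{n_k+1}^{n_{k+1}})=f_k(x_1^{n_k})\}.$$
Let $\mu$ be ergodic with entropy $h>0$. By Lemmas 1 and 2, it is enough to show that a.s. only finitely many $R_k$ occur.

Fix a power of two $q\ge16$ with $8\log a/(q-1)\le h/2$. For large $k$ write $n=n_k$, $m=m_k$ and $\ell=\ell_k=m/q$, and let $\pi$ be the law of $x_1^\ell$. There are at most $2^{h\ell/2}$ heavy words. Let $G_k$ be the event that no heavy word occurs in $x_1^{2n}$.

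*Step 1: Almost surely, $G_k$ holds for all large $k$.* Since $\ell\ge\delta n/(2q)$, the SMB theorem shows that a.s., for large $k$,
$$\mu(P_{s+\ell}(x)\mid P_s(x))\le2^{-3h\ell/4}\qquad\text{for all }0\le s\le2n-\ell.$$
For a given $s$, the probability that this inequality holds and $x_{s+1}^{s+\ell}$ is heavy is at most $2^{-h\ell/4}$. As $\sum_k2n_k2^{-h\ell_k/4}<\infty$, the claim follows.

*Step 2: $\sum_k\mu(G_k\cap R_k)<\infty$.* Apply Lemma 4 with
$$u=x_{n+1}^{n+\ell},\qquad y=x_{n+\ell+1}^{n+\ell+m},\qquad c_j=f_k(x_{j+1}^{j+n}).$$
Both $u$ and $c$ are determined by $x_1^{n+\ell}$. Put $N^*=N(y)$ if $y$ is light, and $N^*=0$ otherwise.

Suppose $1\le j\le\ell$ and $T^jx\in G_k\cap R_k$. Then $\varphi_m(W_j)=c_j$, and $y$ is light because $n+\ell+m\le2n$. By stationarity,
$$\ell\,\mu(G_k\cap R_k)\le EN^*.\tag{5}$$
By Jensen's inequality and (3),
$$E\log\frac{\pi^{\otimes q}(y)\,2^{N^*}}{\mu(y\mid x_1^{n+\ell})}\le\log(2^{q+2}+1)\le q+3.$$
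If $H_i$ denotes the entropy of $x_1^i$, this reads
$$EN^*\le q+3+qH_\ell-(H_{n+\ell+m}-H_{n+\ell}).\tag{6}$$

The sequence $H_i$ is concave, and $h_i=H_i/i$ is nonincreasing. Hence
$$\frac{H_{n+\ell+m}-H_{n+\ell}}m\ge\frac{H_{4n}-H_{2n}}{2n}=2h_{4n}-h_{2n}\ge2h_{4n}-h_\ell.$$
Together with (5) and (6), this gives
$$\mu(G_k\cap R_k)\le\frac{q+3}{\ell_k}+2q\,(h_{\ell_k}-h_{4n_k}).$$
Since $n_{k+1}\ge(1+\delta/2)n_k$, the first term is summable, and there is a fixed $b$ with $\ell_{k+b}\ge4n_k$ for all large $k$. The second term is then at most $2q(h_{\ell_k}-h_{\ell_{k+b}})$, whose sum telescopes. //

For necessity we prove more. A *B-process* is a stationary coding of a two-sided i.i.d. process. The $\bar d$-distance between two stationary measures is the least probability, over stationary couplings, that the first outcomes differ. B-processes are ergodic and form a complete metric space under $\bar d$, and entropy and cylinder probabilities are $\bar d$-continuous (Shields, 1996, Chapters I and IV).

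**Proposition 1:** Suppose $\liminf d(n)/n=0$. For every $Q$ with delay $d$ and every prior, (1) holds for a $\bar d$-residual set of B-processes.

**Proof:** Fix a B-process $X$, a date $\tau$, $\varepsilon\in(0,\frac12)$, and $\eta>0$ with $4\eta+4\eta/\varepsilon<\varepsilon$. By Lemma 3 it suffices to find a B-process in $U(\tau,\varepsilon)$ within distance $\eta$ of $X$. As in Ryabko (1988), the forecaster will fail at the first appearance of a new pattern.

Choose $n$ so that $D=\max(d(n),\lceil\sqrt n\,\rceil)$ satisfies
$$D\ge\tau,\qquad4D/\eta^2+4D\le n,\qquad(4D/\eta^2+1)a^{-D}\le\eta.$$
Mark each integer with probability $\eta/(4D)$, independently of the others and of $X$. Given $w\in A^{4D}$, overwrite $X$ with a copy of $w$ starting at each mark, later copies taking precedence. The result is a B-process $\mu_w$ within distance $\eta$ of $X$.

Let $F_w$ be the set of $x$ in which the first occurrence of $w_1^D$ ends at a date $\sigma\le n$ and is followed by the rest of $w$. Let $F'_w\subseteq F_w$ be the subset on which, in addition,
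$$\nu(Q_{t+1}(x)\mid Q_t(x))\le\tfrac12\quad\text{for some }t\in[\sigma+D,\sigma+3D).\tag{7}$$
We claim that $\mu_w(F'_w)\ge1-4\eta$ for some $w$.

Let $s$ be the first positive mark. With probability at least $1-3\eta$, we have $s\le4D/\eta^2$ and there is no mark in $(-4D,0]$ or in $(s,s+4D)$. The sequence then begins with $X_1^{s-1}w$. Fix such marks and $X$, and draw $w$ uniformly.

An occurrence of $w_1^D$ starting at a given position $i<s$ determines $w_1^D$ letter by letter from $X$. So $\sigma=s+D-1$, except with probability at most $sa^{-D}$.

Suppose that $\sigma=s+D-1$ and (7) fails. A cell has at most one successor of $\nu$-conditional probability above $\frac12$. Thus $Q_{\sigma+3D}(x)$ is determined by $Q_{\sigma+D}(x)$, and hence by $w_1^{2D}$. But $Q_{\sigma+3D}(x)$ reveals $x_1^{\sigma+2D}$, which includes $w_{2D+1}^{3D}$. This case therefore has probability at most $a^{-D}$. Averaging over $w$ proves the claim.

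Put $\mu=\mu_w$ for such a $w$. By Doob's maximal inequality, outside a set of measure at most $4\eta/\varepsilon$ we have $\mu(F_w\mid Q_t(x))>1-\varepsilon$ for all $t$. Let $x\in F'_w$ lie outside this set, and take $t$ as in (7). Every point of $Q_t(x)$ agrees with $x$ up to date $\sigma$. Those that lie in $F_w$ agree with $x$ up to date $\sigma+3D\ge t+1$, so $F_w\cap Q_t(x)\subseteq Q_{t+1}(x)$. It follows that $\Delta_t(x)>\frac12-\varepsilon$. Hence $\mu\in U(\tau,\varepsilon)$. //

The residual set in Proposition 1 contains processes arbitrarily close to $\lambda$, whose entropy is arbitrarily close to $\log a$. This completes the proof of Theorem 2.

## 5. Merging with Exponential Delay

When the entropy is zero, a short initial segment may determine a very long continuation. The randomness needed for dating a report must then be sought much further ahead.

**Theorem 3:** The following are equivalent:

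1. the stationary measures are learnable with delay $d$;
2. the ergodic measures are learnable with delay $d$;
3. $\liminf\frac1n\log(1+d(n))>0$.

Call $x$ *$M$-periodic* if $x_1^{2M^2}$ is an initial segment of a sequence of period at most $M$. That sequence is unique, because two distinct sequences of period at most $M$ differ within their first $M^2$ terms.

The next two lemmas find randomness under every stationary measure, first when periodicity is absent and then when it breaks. The first adapts the polynomial recoloring of Linial (1992), which rests on Erdős, Frankl and Füredi (1985).

**Lemma 5:** Let $M\ge\max(a,16)$. There is a function $\chi$ of $x_1^{2M^2+M}$, taking at most $M^7$ values, such that for every stationary $\mu$ and every value $v$,
$$\mu(\chi=v\text{ and }x\text{ is not }M\text{-periodic})\le1/M.$$

**Proof:** Take a prime $p\in(2M^3,4M^3]$, embed $A$ in the field $\mathbb F_p$, and put $f_x(\xi)=\sum_{i\le2M^2}x_i\xi^{i-1}$. If $x$ is not $M$-periodic, the polynomials $f_x-f_{T^jx}$, $1\le j\le M$, are nonzero. Together they have fewer than $p$ roots. Let $\xi$ be the first element that is a root of none, and put $\chi(x)=(\xi,f_x(\xi))$. On $M$-periodic points put $\chi=(0,0)$. There are at most $p^2\le M^7$ values.

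The event $E$ in the statement cannot contain both $x$ and $T^jx$ with $1\le j\le M$. Thus $E,T^{-1}E,\dots,T^{-M}E$ are disjoint, and they have equal measure. //

For a periodic sequence $z$, let $B(z,\sigma)$ be the set of $x$ that first differ from $z$ at position $\sigma$.

**Lemma 6:** For every stationary $\mu$,
$$\sum_{z\text{ of period}\le M}\ \sup_{\sigma>2M^2}\mu(B(z,\sigma))\le1/M.$$

**Proof:** Let $z$ have period $p\le M$, and let $\sigma>2M^2$. The sets $B(z,\sigma-ip)$, $0\le i<M$, are disjoint subsets of $P_{M^2}(z)$. Each has measure at least $\mu(B(z,\sigma))$, since $B(z,\sigma)\subseteq T^{-ip}B(z,\sigma-ip)$. Hence $\mu(B(z,\sigma))\le\mu(P_{M^2}(z))/M$. The cylinders $P_{M^2}(z)$ are disjoint for distinct $z$. //

**Proof that condition 3 implies condition 1:** Choose $c\in(0,1]$ with $d(n)\ge2^{cn}$ for large $n$. Let $\gamma$ be the reciprocal of a positive integer, with $\gamma\log a\le c/2$. Put
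$$R=56/\gamma,\qquad n_k=R^k,\qquad M_k=2^{n_{k-1}},\qquad L_k=2M_k^2.$$
Let $\chi_k$ be the function given by Lemma 5 for $M_k$.

*Step 1: The scheme.* Take $k_0$ large, and report the first $n_{k_0}$ outcomes at once. At each stage $k\ge k_0$ there is at most one report. If $x$ is $M_k$-periodic, the report is *long* and consists of $x_1^{L_k}$. Otherwise it is *short* and consists of $x_1^{n_{k+1}}$. The following rules say whether it is made, and give it a *label*.

- At stage $k_0$ a report is made, with label $1$.
- If the latest report was short, a report is made, with label $\big(x_{n_k+1}^{(1+\gamma)n_k},\,\chi_{k-1}(x)\big)$.
- If the latest report was long and was made at stage $j$, let $z$ be its extension of period at most $M_j$. Let $\sigma\le\infty$ be the first position at which $x$ differs from $z$. A report is made if and only if $\sigma\le n_{k+1}$, and its label is $\sigma$.

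Number the possible labels of stage $k$ by distinct positive integers not exceeding $K_k=a^{\gamma n_k}M_{k-1}^7+n_{k+1}$. The report is sent at date $L_k$ plus the number of its label. If $k_0$ is large, then for $k\ge k_0$,
$$\max(n_{k+1},\,L_{k-1}+M_{k-1})<L_k,\qquad L_k+K_k\le2^{cn_k}<L_{k+1}.$$
So the stages occupy successive disjoint intervals of dates, and all messages through stage $k$ depend only on $x_1^{L_k}$. By date $L_k+K_k\le d(n_k)$ the agent knows $x_1^{n_{k+1}}$. If stage $k$ was silent, she knows that this segment agrees with $z$. The scheme therefore has delay $d$.

Fix a guess. We show that it is a.s. right only finitely often under each ergodic $\mu$. By the ergodic decomposition, the same then holds under each stationary $\mu$, and Lemmas 1 and 2 finish the proof.

*Step 2: Guesses after long reports.* After a long report at stage $j$, the agent's cell is $P_{L_j}(z)$. The date of the next report determines its label, which is a position $\sigma>L_j$. By Lemma 6, a long report at stage $j$ followed by a right guess has probability at most $1/M_j$. These bounds are summable.

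*Step 3: Guesses after short reports.* Consider the cells in which the agent can be upon a short report at stage $k-1$. Each lies in a cell of $P_{n_k}$ and contains no $M_{k-1}$-periodic point.

Any earlier long report $x_1^{L_j}$ was followed by a break at a position $\sigma$ with $L_j<\sigma\le n_k$. Hence the messages so far are determined by $x_1^{n_k}$, the type of each stage (long, short or silent), and the values $\chi_i(x)$ for $k_0\le i\le k-2$. The number of cells under consideration inside one cell of $P_{n_k}$ is therefore at most
$$3^k\prod_{i=k_0}^{k-2}M_i^7\le3^kM_{k-2}^{14}=3^kM_{k-1}^{\gamma/4}.\tag{8}$$

Let $h\ge0$ be the entropy of $\mu$, and put $\eta=\gamma/(16R^2)$. Let $G_k$ be the event that
$$\mu(P_{n_k}(x))\ge2^{-(h+\eta)n_k}\quad\text{and}\quad\mu(P_{(1+\gamma)n_k}(x))\le2^{-(h-\eta)(1+\gamma)n_k}.$$
By the SMB theorem, $G_k$ holds a.s. for all large $k$. At most $2^{(h+\eta)n_k}$ cells of $P_{n_k}$ meet $G_k$.

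Within one of the cells counted in (8), a right guess fixes the next label, and so fixes both $x_1^{(1+\gamma)n_k}$ and $\chi_{k-1}(x)$. By Lemma 5, the part of $G_k$ in that cell on which the guess is right has measure at most
$$\min\big\{2^{-(h-\eta)(1+\gamma)n_k},\ M_{k-1}^{-1}\big\}\le2^{-(h-\eta)n_k}M_{k-1}^{-\gamma/2}.$$
Here the minimum was bounded by the geometric mean with weights $1/(1+\gamma)$ and $\gamma/(1+\gamma)$.

Summing over cells, the probability that $G_k$ holds, stage $k-1$ is short and the guess is right is at most
$$3^k\,2^{2\eta n_k}M_{k-1}^{-\gamma/4}=3^kM_{k-1}^{-\gamma/8}.$$
This is summable. //

For the converse, give the stationary measures the weak topology. This space is compact and metrizable, and the ergodic measures form a dense $G_\delta$ in it (Parthasarathy, 1961).

**Lemma 7:** For every nonempty open set $O$ of stationary measures there are $\theta\in(0,1)$ and $K$ with the following property. For all large $L$ there are at least $\theta^{-L}/(2L)$ periodic orbits of size $L$ such that, for each of them, the uniform measure on the orbit lies in $O$ and the $L$ points of the orbit have distinct initial segments of length $b=\lceil K\log L\rceil$.

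**Proof:** Take an ergodic process in $O$ and replace each outcome, independently with a small probability, by a uniform one. The new process is ergodic and lies in $O$. Given the original sequence, its outcomes are independent, and each takes any particular value with probability at most some $\theta<1$.

Draw $x_1^L$ from the new process and repeat it periodically. By the ergodic theorem, the uniform measure on the orbit lies in $O$ with probability tending to 1.

Let $i\not\equiv j\pmod L$. Among the $b$ equalities $x_{i+k}=x_{j+k}$, $0\le k<b$, with indices taken modulo $L$, at least $b/3$ involve pairwise disjoint pairs of indices. So two of the $L$ initial segments coincide with probability at most $L^2\theta^{b/3}$, which tends to 0 if $K$ is large.

The suitable words thus have total probability at least $\frac12$. Each has probability at most $\theta^L$, and each orbit arises from $L$ of them. //

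**Proposition 2:** Suppose $\liminf\frac1n\log(1+d(n))=0$. For every $Q$ with delay $d$ and every prior, (1) holds for a residual set of stationary measures, and in particular for some ergodic measure.

**Proof:** Fix $\tau$ and a nonempty open set $O$, with $\theta$ and $K$ as in Lemma 7. Choose an integer $K'$ with $\theta^{-K'}>a$, and put $s=n+d(n)$ and $L=K's$. By hypothesis, $n$ can be chosen so large that Lemma 7 applies and
$$s\ge\tau,\qquad\lceil K\log L\rceil\le n,\qquad\theta^{-L}/(2L)>a^s.$$

Let $Z$ be the set of $x$ with $\nu(Q_{t+1}(x)\mid Q_t(x))>\frac12$ for all $t\ge s$. Since the partitions separate points, each cell of $Q_s$ contains at most one point of $Z$. Thus $|Z|\le a^s$, and one of the orbits of Lemma 7 misses $Z$.

Let $\mu\in O$ be uniform on that orbit. From date $s$ on, the agent knows $x_1^n$, which identifies the point of the orbit. So $\mu(Q_{t+1}(x)\mid Q_t(x))=1$ for $t\ge s$. As $x\notin Z$, we have $\Delta_t(x)\ge\frac12$ for some $t\ge s$. Hence $\mu\in U(\tau,\varepsilon)$ for every $\varepsilon$, and Lemma 3 applies. //

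Proposition 2 shows that condition 2 implies condition 3. Since condition 1 plainly implies condition 2, Theorem 3 is proved.

One may ask whether a still longer delay would let the agent dispense with surprises. Kalai and Lehrer (Proposition 3) show that weak merging follows from almost sure convergence to 1 of the ratio
$$\Lambda_t(x)=\frac{\mu(Q_{t+1}(x)\mid Q_t(x))}{\nu(Q_{t+1}(x)\mid Q_t(x))}.$$
This stronger property requires that even rare messages, when they arrive, have been given nearly the right probability in relative terms. No delay secures it for all ergodic measures.

**Theorem 4:** For every $d$, every $Q$ with delay $d$ and every prior, the stationary measures $\mu$ for which $\Lambda_t\to1$ $\mu$-a.s. form a meager set.

**Proof:** Say that $x$ is *good for $\mu$* from date $\tau$ if $2^{-1/4}\le\Lambda_t(x)\le2^{1/4}$ for all $t\ge\tau$. Let $V_\tau$ be the set of stationary $\mu$ whose good points have measure at least $\frac34$. Its complement is open, by the argument of Lemma 3. The set in the theorem lies in $\bigcup_\tau V_\tau$, so it suffices to show that $V_\tau$ has empty interior.

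Suppose $V_\tau$ contains a nonempty convex open set. By Lemma 7, for large $L$ that set contains the uniform measures $\mu_1,\dots,\mu_J$ on $J\ge\theta^{-L}/(2L)$ disjoint orbits of size $L$. It also contains their average $\bar\mu$. At least half of the $JL$ points are good both for $\bar\mu$ and for their own $\mu_i$.

For such a point $x$ and $t\ge\tau$, let $p_t$ and $q_t$ be the conditional probabilities of $Q_{t+1}(x)$ given $Q_t(x)$ under $\bar\mu$ and $\mu_i$, respectively. Then $q_t\le\sqrt2\,p_t$, so $p_t\ge q_t^2$ whenever $p_t\le\frac12$. Moreover,
$$\prod_{t\ge\tau}q_t\ge\frac1L,\qquad\prod_{t\ge\tau}p_t\ge\frac1{JL}.$$
Define $\psi(p)=p^2$ for $p\le\frac12$ and $\psi(p)=\sqrt p$ for $p>\frac12$. It follows that
$$\prod_{t\ge\tau}\psi(p_t)\ge L^{-4}(JL)^{-1/2}.\tag{9}$$

The values of $\psi$ on the entries of any probability vector sum to at most 1. This is clear if no entry exceeds $\frac12$. If one entry $p$ does, the sum is at most $\sqrt p+(1-p)/2\le1$. Since the partitions eventually separate the $JL$ points, the products in (9) sum to at most $|Q_\tau|$.

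Hence $\frac12(JL)^{1/2}L^{-4}\le|Q_\tau|$. This is false for large $L$, because $JL\ge\theta^{-L}/2$. //

**Corollary 1:** Suppose that a prior weakly merges to every ergodic measure in an information sequence with some delay. Then for a residual set of stationary $\mu$, with positive $\mu$-probability, there is a sequence of dates along which $\Lambda_t$ stays away from 1 and both $\mu(Q_{t+1}(x)\mid Q_t(x))$ and $\nu(Q_{t+1}(x)\mid Q_t(x))$ tend to 0.

**Proof:** Take $\mu$ ergodic and outside the meager set of Theorem 4. With positive probability, $|\Lambda_t-1|$ is bounded away from zero along a subsequence. The claim follows from $|\Lambda_t-1|\,\nu(Q_{t+1}(x)\mid Q_t(x))\le\Delta_t\to0$. //
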